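# Modality Competition Revisited: When Does Initialization Pick the Winner? (A Short Proof and a Correction)

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training of a multi-modal network often leaves an encoder poorly trained. Huang et al. (2022) explained this by *modality competition*. Their main theorem says that a late-fusion network fits its training set, while each encoder has a non-trivial probability of test error at least $1/K$ on a $K$-class problem. We give a short, self-contained analysis of their model, which shows that the theorem is false as stated. Each modality has an explicit escape constant. If the two constants agree, we recover every conclusion of the theorem in a stronger form. If they differ, the faster modality wins every class and its encoder has test error $O(K^{-3})$. Our counterexample satisfies the original assumptions. Our positive result covers a narrower parameter range than the one originally announced.

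## 1 Introduction

Combining images, text and audio gives a learner more information than any one of them. Yet Wang et al. (2020) found that a jointly trained network can lose to its best uni-modal counterpart.

Huang et al. (2022) proposed an explanation through the training dynamics. In their account, the modalities race to learn each class, random initialization selects the winner, and the loser stops learning. Their proof uses an eight-part induction hypothesis, five correlation lemmas and an imported tensor power bound. This leads us to two questions.

> **Fundamental Questions**
>
> *1. Is there a direct proof of modality competition?*
>
> *2. When does initialization give both modalities a chance to win?*

### 1.1 Our Contributions

- **A shorter proof.** We expand each neuron in the training samples and bound the coefficients. This controls off-diagonal correlations, feature noise and Gaussian noise together. The induction has three inequalities, and the race reduces to one integral. We import only classical probability inequalities.
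- **A stronger conclusion where the theorem holds.** For evenly matched modalities, both encoders have test error at least $1/\mathrm{polylog}(K)$, with high probability (Theorem 5.1).
- **A counterexample where it does not.** For unevenly matched modalities, the claim that each encoder fails with non-trivial probability is false (Corollary 5.2).

> **Modality Competition, Corrected**
>
> The data distribution fixes the time at which each modality leaves its initialization, up to a vanishing relative error. Initialization selects the winner only when these times agree.

We therefore do **not** prove the original statement in its full generality. The counterexample makes part of this loss unavoidable. We also impose restrictions, listed in Section 4.3, that we do not know to be necessary.

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 states the results and Section 6 outlines the argument. Appendix A contains the complete proof.

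## 2 Related Work

**Theory of multi-modal learning.** The model and the notion of modality competition are due to Huang et al. (2022). We cite their results by the numbering of the March 2022 arXiv version. Tang et al. (2025) build on their criterion for winning. For deep linear networks, Zhang et al. (2024) compute how depth, data statistics and initialization determine the period during which only one modality is learned. Our escape constants play a similar role.

**Feature learning by neural networks.** The argument of Huang et al. adapts that of Allen-Zhu and Li (2020). From these two papers we keep the induction over time, the summation of leading correlations in Claim A.10, and the memorization argument in Claim A.9. We prove each of them here. Chidambaram et al. (2023) give a shorter version of the Allen-Zhu–Li argument for a simplified data model. In the models of Allen-Zhu and Li and of Chidambaram et al., the target feature has its own input patches. Here all features are added before the activation is applied, and this changes the outcome.

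**Sample-wise analysis.** Our expansion is a variant of the signal-noise decomposition of Cao et al. (2022). Claim A.11 refines the individual error bound of Huang et al. It is also close in spirit to the loss-ratio bound of Chatterji and Long (2021).

## 3 Notations

All asymptotics are in $K$. We write $A\lesssim B$, or $A=\widetilde O(B)$, if $|A|\le K^{o(1)}B$, uniformly over neurons, samples and times. The abbreviation *w.h.p.* stands for probability $1-e^{-\Omega(\log^2K)}$. We put $x_+=\max\{x,0\}$, and $\chi$ denotes a standard Gaussian variable.

## 4 Problem Setup

### 4.1 Data Distribution

The label $y$ is uniform on $[K]$. Given $y$, the two modalities of $X=(X^1,X^2)$ are independent, and
$$X^r=M^r(z^r+\alpha^r)+\xi^r\in\mathbb R^{d_r}.$$
The $K$ columns $M^r_j$ are orthonormal. The Gaussian noise is $\xi^r\sim\mathcal N(0,\sigma_g^2I)$. The feature noise satisfies $\alpha^r\in[0,\alpha]^K$ and $\alpha^r_y=0$, and its coordinates are independent. Given $y$, the vectors $z^r,\alpha^r,\xi^r$ are independent.

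The code $z^r$ has one of two types. Given the type, its coordinates are independent, and each $z^r_j$ with $j\ne y$ is nonzero with probability $s/K$.

- **Sufficient**, with probability $1-\mu_r$. The target coordinate is distributed as $U_r\in[1,C]$. The nonzero off-target coordinates are distributed as $V_r\in[\Omega(1),c_r]$, where $c_r<1/2$.
- **Insufficient**, with probability $\mu_r$. The target coordinate is $\Theta(\gamma_r)$. The nonzero off-target coordinates are $\Theta(\rho_r)$, where $\rho_r=1/\mathrm{polylog}(K)$.

The laws of $U_r$ and $V_r$ do not depend on $K$ or on the classes. Let $u_r$ be the minimum of the support of $U_r$, and take $c_r$ to be the maximum of the support of $V_r$.

The training set $\mathcal D$ consists of $n$ independent samples. A sample is *sufficient* if both of its codes are. Such samples form $\mathcal D_s$, and the others form $\mathcal D_i$.

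### 4.2 Learner Network

The smoothed ReLU is given by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,x_+/\beta\}^{q-1}$, where $\beta=1/\mathrm{polylog}(K)$. The network is
$$f_j(X)=f^1_j(X^1)+f^2_j(X^2),\qquad f^r_j(X^r)=\sum_{l=1}^m\sigma(\langle w_{j,l,r},X^r\rangle).$$
Let $\ell_j=e^{f_j}/\sum_ke^{f_k}$. The weights start as independent $\mathcal N(0,\sigma_0^2I)$ vectors. We run $T$ steps of gradient descent, with step size $\eta$, on $\mathcal L=-\frac1n\sum_{X\in\mathcal D}\log\ell_y(X)$. The test error of encoder $r$ after training is
$$\mathrm{err}_r=\Pr_{(X,y)}\big(\exists j\ne y:\ f^r_y(X^r)\le f^r_j(X^r)\big).$$

### 4.3 Parameters

**Assumption 4.1.** Let $c=\max\{c_1,c_2,0.4\}$.

- The integer $q\ge4$ is fixed, $\sigma_0^{q-2}=1/K$, $2\le m\le\mathrm{polylog}(K)$ and $m\beta=O(1)$.
- The sparsity $s$ is a fixed positive power of $K$, and $s^2\le\min\{1/\sigma_0,\,K^{1-2c}\}$.
- The noise satisfies $\alpha\le s/K$, $\sigma_g=O(\sigma_0^{q-1})$ and $\sigma_g^2d_r\le\mathrm{polylog}(K)$.
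- The data satisfy $K^4\le n\le\mathrm{poly}(K)$, $n\mu_r\le Ks^{-(q-2)/2}$ and $s^{-1/2}\le\gamma_r\le1$.

**Comparison with the original setting.** This allows the values $\sigma_0=K^{-1/2}$ (hence $q=4$), $s=K^{0.1}$ and $\gamma_r=K^{-0.05}$ chosen by Huang et al. For this $q$ and $s$, their appendix also requires $n\ge K^4$ and $|\mathcal D_i|\le K/s$. The bounds on $m\beta$ and $\sigma_g^2d_r$ are used implicitly in their Fact A.5 and Claim A.8.

At these values we add three restrictions:

1. We fix the amplitude laws and assume independence, whereas they specify ranges and marginal probabilities.
2. We need $\alpha\le K^{-0.9}$, whereas they allow $K^{-0.6}$.
3. We need $c_r\le0.4$. Every $c_r<1/2$ is allowed for a smaller $s$.

We also do not cover all of the wider ranges listed in their appendix.

## 5 Main Results

Theorem 5.2 of Huang et al. makes two claims about $T=\mathrm{poly}(K)/\eta$ steps of joint training. First, the training error is zero w.h.p. Second, for each $r$, the event $\mathrm{err}_r\ge1/K$ has probability at least $p_{3-r}$, where $p_1+p_2=1-o(1)$ and $p_1,p_2\ge m^{-O(1)}$.

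The second claim turns out to depend on the **escape constants**
$$\tau_r=\int_0^\infty\frac{dx}{g_r(x)},\qquad g_r(x)=\mathbb E\Big[U_r\Big(xU_r+\sqrt{\mathbb EV_r^2}\,\chi\Big)_+^{q-1}\Big],$$
where $\chi$ is independent of $U_r$. They agree, for example, when the modalities have the same amplitude laws.

Definition A.3 assigns at most one winning modality to each class, as a function of the initialization. Let $p_r$ be the expected fraction of classes won by modality $r$.

**Theorem 5.1.** *Suppose Assumption 4.1 holds, $K$ is sufficiently large, $\eta\le1/K$ and $K^3\le\eta T\le\mathrm{poly}(K)$. Then $p_1+p_2=1-o(1)$, and the following hold w.h.p.*

1. *The final loss satisfies $\mathcal L\lesssim K/(\eta T)$. The training error is zero if $\eta T\ge nK^2$.*
2. *If $\tau_1=\tau_2$, then $p_1,p_2\ge m^{-O(1)}$, and for both $r$,*
$$\mathrm{err}_r\ge(1-o(1))\,p_{3-r}\ge1/K.$$
3. *If $\tau_r<\tau_{3-r}$, then modality $r$ wins every class and $\mathrm{err}_r=O(K^{-3})$.*

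**Discussion of $\tau_r$.** Under Assumption 4.1, the original conclusion holds exactly when $\tau_1=\tau_2$. In that case its error bound improves from $1/K$ to $m^{-O(1)}$, and it holds w.h.p. for both encoders at once.

**Corollary 5.2 (Failure of the Original Statement).** *There is an instance of the model of Huang et al. in which $\Pr(\mathrm{err}_1\ge1/K)=O(1/K)$ for all $\eta\le1/K$ and $K^3\le\eta T\le\mathrm{poly}(K)$. This contradicts the claimed lower bound $m^{-O(1)}$.*

*Proof.* Take $q=4$, $s=K^{0.1}$, $\gamma_r=K^{-0.05}$, $n=K^5$, $\mu_r=K^{-6}$ and $m\beta\le1$. Use no feature noise, and let $\sigma_g=d_r^{-1/2}$, with $d_1=d_2\ge K^3$ as large as desired. Set
$$U_1\equiv2,\qquad U_2\equiv1,\qquad V_1\equiv V_2\equiv0.4.$$
Then $g_1>g_2$ on $[0,\infty)$, so $\tau_1<\tau_2$ and part 3 applies.

The appendix of Huang et al. asks for a smaller $\gamma_r$ than their main text does. This makes no difference. With probability $1-O(1/K)$ the set $\mathcal D_i$ is empty, so training does not involve $\gamma_r$. Insufficient test samples have probability $O(K^{-6})$. ∎

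## 6 Proof Outline

**Phase 1: the race.** A neuron of class $j$ has pre-activation close to $az_j+\zeta(X)$. Here $a$ is its signal coefficient, and $\zeta$ comes from its initial weights in all other directions.

Initially $a$ is of order $\sigma_0$. But about $s$ features are active in each sample, so $\zeta$ is of order $\nu=\sqrt s\,\sigma_0$. This is where the original proof fails. Item (i) of its Induction Hypothesis A.4 asserts that this remainder is smaller than $\sigma_0$, which is already false at initialization.

We keep $\zeta$, which is nearly Gaussian over the data. After rescaling time, $x=a/\nu$ approximately solves $\dot x=g_r(x)$ from a starting point of order $s^{-1/2}$. It therefore escapes at time $\tau_r\pm\widetilde O(s^{-1/2})$.

**Phase 2: the outcome persists.** Once a neuron of class $j$ escapes, the remaining cumulative error on that class is too small to move the losers. We must also keep the approximation $az_j+\zeta(X)$ valid. For this we show that the error is spread evenly over the samples. Since a given feature appears in only an $O(s/K)$ fraction of them, the other directions receive little weight.

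## 7 Conclusions

Modality competition can be analyzed through one escape time per neuron and one coefficient bound per sample. With polynomially many active features, the data distribution selects the winner and initialization breaks ties. We leave open whether the same dichotomy holds without the restrictions of Section 4.3.

## Appendix A: Proofs for Multi-modal Joint Training

### A.1 Notations and Preliminaries

Put
$$\pi=s/K,\qquad\nu=\sqrt s\,\sigma_0,\qquad Q=\nu^{2-q}=Ks^{-(q-2)/2},\qquad\delta=s^{-0.9}.$$
Assumption 4.1 gives $s\le K^{0.1}$, $K^{-1/2}\le\nu\le s^{-3/2}$ and $s^3\le Q\le K/s$.

Time $t$ is $\eta$ times the iteration number. A dot denotes the difference quotient over one step. A time integral $\int_{t'}^t$ denotes $\eta$ times the sum over the steps in $[t',t)$.

The label of a sample $X$ is always called $y$. Let $S(X)$ be the union of the supports of $z^1$ and $z^2$. Define
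$$\varepsilon_j(X)=|\mathbb I\{y=j\}-\ell_j(X)|,\qquad E_j=\frac1n\sum_{X\in\mathcal D_s:\,y=j}\varepsilon_j(X).$$

**Network gradient.** When discussing a neuron $w=w_{j,l,r}$, we drop the superscript $r$. Gradient descent gives exactly
$$w(t)=w(0)+\sum_{X\in\mathcal D}\pm\lambda_X(t)X,\qquad\lambda_X(t)=\frac1n\int_0^t\varepsilon_j(X)\,\sigma'(\langle w,X\rangle),\tag{1}$$
where the sign is positive if and only if $y=j$. Define
$$a(t)=\langle w(0),M_j\rangle+\sum_{X\in\mathcal D_s}\pm\lambda_X(t)z_j,\qquad v=w(0)-a(0)M_j,\qquad\zeta(X)=\langle v,X\rangle.$$
Then $|\dot a|\le C$ and $\dot a\le CE_j$, and $a(0)$ is independent of $v$.

Choose $\iota=\iota(K)\to0$ so slowly that $\Pr(U_r\le u_r+\iota)$ and $\Pr(V_r\ge c_r-\iota)$ are at least $1/\log K$. Call a sufficient sample *hard* if $z^r_y\le u_r+\iota$ for both $r$.

**Fact A.1 (Regularity).** *The following hold w.h.p. Parts (a) and (b) cover the training samples and one independent test sample.*

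- **(a)** *In each modality, $s/2\le\|z\|_0\le2s$, $s\lesssim\|X\|^2\lesssim s$ and $\langle M_j,X\rangle=z_j\pm\widetilde O(\pi)$. Distinct samples satisfy $|S(X)\cap S(X')|\lesssim1$ and $\langle X,X'\rangle=\langle z,z'\rangle\pm\widetilde O(s\pi)$.*
- **(b)** *Every neuron has $|a(0)|\le\sigma_0\log K$ and $|\zeta(X)|\lesssim\nu$.*
- **(c)** *We have $|\mathcal D_i|\lesssim Q$. Each $j$ belongs to $S(X)$ for $\widetilde O(1)$ samples in $\mathcal D_i$.*
- **(d)** *For distinct $y,i,j$, there are $\Theta(n/K)$ samples in $\mathcal D_s$ with label $y$. Of these, $O(\pi n/K)$ have $j\in S(X)$, and $O(\pi^2n/K)$ have $i,j\in S(X)$.*
- **(e)** *For $k\ne y$ and each $r$, the number of hard training samples with label $y$ and $z^r_k\ge c_r-\iota$ is $\gtrsim\pi n/K$.*

*Proof.* Apply Chernoff and Gaussian tail bounds, with a union bound over polynomially many events. In (a), feature noise adds $O(s\alpha+K\alpha^2)=O(s\pi)$ to the inner product of distinct samples. Gaussian noise adds $\widetilde O(\sigma_g\sqrt s+\sigma_g^2\sqrt{d_r})=\widetilde O(\sqrt s/K)$. The overlap in (a) and the second count in (c) have mean $O(1)$. The counts in (d) and (e) have mean at least $K$. ∎

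### A.2 Modality Characterization at Initialization

For a neuron $w$ of class $j$ and modality $r$, define
$$G_w(x)=\mathbb E\big[z_j(xz_j+\zeta(X)/\nu)_+^{q-1}\big],\qquad\tau(w)=\int_{a(0)/\nu}^\infty\frac{dx}{G_w(x)}.$$
The expectation is over a fresh sufficient sample with label $j$. Thus $G_w$ depends on the initialization only through $v$. We call $\tau(w)$ the *escape time* of $w$.

**Lemma A.2.** *W.h.p. over $v$, for all $x\ge-1$,*
$$G_w(x)=(1\pm O(s^{-1/2}))\,g_r(x)=\Theta((2+x)^{q-1}),\qquad G_w'(x)=O(G_w(x)).\tag{2}$$
*W.h.p. over $v$ and the data, for all $x\in[-1,1/\nu]$,*
$$\frac Kn\sum_{X\in\mathcal D_s:\,y=j}z_j(xz_j+\zeta(X)/\nu)_+^{q-1}=(1\pm\delta)\,G_w(x).\tag{3}$$

*Proof.* Write $\langle v,M_i\rangle=\sigma_0\chi_i$ for $i\ne j$. Given $v$,
$$\zeta/\nu=s^{-1/2}\sum_{i\ne j}\chi_i(z_i+\alpha_i)+\langle v,\xi\rangle/\nu$$
is a sum of independent terms, and it is independent of $z_j$. Each $z_i+\alpha_i$ is bounded, with mean $O(\pi)$ and variance $\pi\mathbb EV_r^2+O(\pi^2)$. Hence the following hold w.h.p. over $v$.

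- The last term is a centered Gaussian with variance $\widetilde O(1/s)$.
- The whole sum has mean $\widetilde O(\sqrt\pi)$ and variance $\mathbb EV_r^2\pm\widetilde O(1/s)$.
- The centered terms $Y_i$ of the sum over $i$ satisfy $\sum_i\mathbb E|Y_i|^k=O(s^{1-k/2})$ for $2\le k\le q$.

Following Lindeberg's method, replace the $Y_i$ one at a time by centered Gaussians of the same variance. Rosenthal's inequality states that, for independent centered variables and $k\ge2$,
$$\mathbb E\Big|\sum Y_i\Big|^k\le C_k\Big[\Big(\sum\mathbb EY_i^2\Big)^{k/2}+\sum\mathbb E|Y_i|^k\Big].$$
So all intermediate sums have bounded moments up to order $q$.

The third derivative of $h\mapsto(xz_j+h)_+^{q-1}$ is $O((2+x+|h|)^{q-4})$ almost everywhere. By Taylor's formula, the replacements change $G_w(x)$ by
$$O((2+x)^{q-4})\sum_i\big(\mathbb E|Y_i|^3+\mathbb E|Y_i|^{q-1}\big)=O(s^{-1/2}(2+x)^{q-4}).$$
Correcting the mean and variance costs $O(s^{-1/2}(2+x)^{q-2})$ and produces $g_r(x)=\Theta((2+x)^{q-1})$. Hölder's inequality gives $G_w'=O(G_w^{(q-2)/(q-1)})=O(G_w)$. This proves (2).

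For (3), truncate $|\zeta|$ at $\widetilde O(\nu)$. By Fact A.1(b) and Cauchy–Schwarz, this w.h.p. leaves the sum unchanged and changes the expectation negligibly. There are $\Omega(K^3)$ summands, each of size $\widetilde O(G_w(x))$. Bernstein's inequality gives relative error $O(1/K)$ on a grid of mesh $1/K$. Monotonicity in $x$ and $G_w'=O(G_w)$ extend this to the whole interval. ∎

**Definition A.3 (Winning Modality).** Modality $r$ *wins* class $j$ if
$$\min_l\tau(w_{j,l,r})+s^{-0.6}<\min_l\tau(w_{j,l,3-r}).$$
The neurons $w_{j,l,3-r}$ are then called *losing*.

**Lemma A.4.** *We have $p_1+p_2=1-o(1)$. If $\tau_r<\tau_{3-r}$, then w.h.p. modality $r$ wins every class. If $\tau_1=\tau_2$, then $p_r\ge m^{-O(1)}$ for both $r$, and w.h.p. modality $r$ wins $(1\pm o(1))p_rK$ classes.*

*Proof.* Let $\chi_w=a(0)/\sigma_0$. When $|\chi_w|\le\log K$, (2) gives
$$\tau(w)=\tau_r-s^{-1/2}\big(\chi_w/g_r(0)\pm O(1)\big),\qquad\frac{\partial\tau(w)}{\partial\chi_w}=-\Theta(s^{-1/2}).\tag{4}$$
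Condition on everything except $\chi_w$. The second formula shows that two given escape times are within $s^{-0.6}$ of each other with probability $O(s^{-0.1})$. So a class has no winner with probability $O(m^2s^{-0.1})=o(1)$.

The first formula settles the case $\tau_1\ne\tau_2$. Suppose $\tau_1=\tau_2$ and fix a class. With probability at least $1/2$, all its neurons of modality $3-r$ have $\chi_w\le\sqrt{2\log(2m)}$. Independently, for any constant $A$, a given neuron of modality $r$ has $\chi_w\ge A\sqrt{\log m}$ with probability at least $m^{-O(1)}$. For large $A$, (4) then makes $r$ the winner.

Different classes are initialized independently, so Chernoff's bound gives the count. ∎

From now on we work on the high-probability events above. The analysis of training is deterministic.

### A.3 Induction Hypothesis

Set
$$T_*=K\beta^{q-1}Q,\qquad t_\pm=T_*\big(\min\{\tau_1,\tau_2\}\pm s^{-1/2}\log^2K\big),$$
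with $t_\pm$ rounded to multiples of $\eta$. Then $t_+=O(K^2/s)$ and $t_+-t_-\lesssim KQs^{-1/2}$.

For $t\le t_+$, the *scale* $b(t)$ of a neuron is $\max_{t'\le t}a(t')$, clipped to the interval $[\nu,1]$. For $t>t_+$, put $b(t)=1$. The *share* of a sample for class $j$ is
$$\kappa_j(X)=\begin{cases}K&y=j,\\1/\pi&j\in S(X)\setminus\{y\},\\1&j\notin S(X).\end{cases}$$
By Fact A.1(d), these three kinds of samples have frequencies $O(1/K)$, $O(\pi)$ and $O(1)$. Requiring $i\in S(X)$ for a fixed $i\ne j$ multiplies each bound by $O(\pi)$. Hence
$$\frac1n\sum_{X\in\mathcal D_s}\kappa_j(X)\big(\pi+\mathbb I\{i\in S(X)\}\big)=O(\pi).\tag{5}$$

**Induction Hypothesis A.5.** Every neuron of every class $j$ satisfies:

- **(i)** $n\lambda_X\le\dfrac{\delta b}{s\pi}\,\kappa_j(X)$ for all $X\in\mathcal D_s$;
- **(ii)** $\sum_{X\in\mathcal D_i}\lambda_X\le\delta b$;
- **(iii)** $a\le\delta$ if the neuron is losing.

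This holds at time $0$. Through Section A.6, we assume it holds up to a time $\bar t\le\eta T$. All statements and integrals are restricted to times up to $\bar t$.

Let $\Phi_{j,r}$ be the sum of $a_+$ over the neurons of class $j$ and modality $r$. Let $\Gamma_j$ be the largest $a$ in class $j$, and call a neuron attaining it *leading*. Among the modalities that minimize $\tau_r$, choose $r^*$ to maximize $c_r/u_r$. Put
$$\theta=c_{r^*}/u_{r^*}\le c,\qquad F_j=\sum_ru_r\Phi_{j,r},\qquad H=\max_je^{F_j},\qquad Z=K+sH^\theta.$$

**Fact A.6 (Function Approximation).** *For $X\in\mathcal D_s$ and for the test sample,*
$$\langle w,X\rangle=az_j+\zeta(X)\pm\widetilde O(\delta b),\qquad f^r_j=\Phi_{j,r}z^r_j\pm O(1).\tag{6}$$
*For $X\in\mathcal D_i$, the first formula holds with the extra term $\pm\lambda_X\|X\|^2$, signed as in (1). For sufficient samples and $j\ne y$,*
$$f_y\ge F_y-O(1),\qquad1\le e^{f_j}\le O\big(1+H^\theta\,\mathbb I\{j\in S(X)\}\big),\qquad\varepsilon_y=O(\min\{1,Ze^{-F_y}\}).\tag{7}$$

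*Proof.* Take the inner product of (1) with $X$. The initial weights contribute $a(0)z_j+\zeta(X)\pm\widetilde O(\nu\pi)$. For $X'\in\mathcal D_s$, including $X'=X$, Fact A.1(a) gives
$$|\langle X',X\rangle-z'_jz_j|\lesssim\sum_{i\in S(X)\setminus\{j\}}\big(\pi+\mathbb I\{i\in S(X')\}\big).$$
Multiply by $\lambda_{X'}$ and sum. By (i) and (5), the result is $\widetilde O(\delta b)$. The samples $X'\in\mathcal D_i\setminus\{X\}$ have $|\langle X',X\rangle|\lesssim1$, so by (ii) they also contribute $\widetilde O(\delta b)$.

The formula for $f^r_j$ follows from $|\sigma(h)-h_+|\le\beta$ and $m\beta=O(1)$.

A modality with $c_r/u_r>\theta$ loses every class, so its $\Phi_{j,r}$ are $o(1)$ by (iii). Thus $\sum_rc_r\Phi_{j,r}\le\theta F_j+o(1)$. Together with $|S(X)|\le4s$, this gives (7). ∎

In particular, on $\mathcal D_s$ we have $\sigma'(\langle w,X\rangle)\lesssim b^{q-1}$. If $j\notin S(X)$, this improves to $\sigma'(\langle w,X\rangle)\lesssim(\nu+\delta b)^{q-1}$.

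### A.4 Training Phase Characterization

**Claim A.7 (Modality Competition).** *Let $t_j$ be the first time at which $\Gamma_j\ge3\beta$.*

- **(a)** *We have $t_-\le t_j\le t_+$.*
- **(b)** *Before $t_j$, every neuron of class $j$ has $\dot a\gtrsim b^{q-1}/K$. Up to $t_j$, every losing neuron has $b^{q-2}=O(s^{0.6}/Q)$.*
- **(c)** *From $t_j$ on, $\Gamma_j\ge2\beta$ and*
$$\dot\Gamma_j\ge E_j-\frac cn\sum_{X\in\mathcal D_s:\ j\in S(X)\setminus\{y\}}\ell_j(X).\tag{8}$$

*Proof.* Suppose $\Gamma_j\le3\beta$. Then $f_j=O(1)$ on $\mathcal D_s$, so $\ell_j=O(1/K)$. Samples of other classes enter $\dot a$ only when $z_j\ne0$, so they contribute $\widetilde O(\pi b^{q-1}/K)$.

If $a\ge\beta/(2C)$, then $\sigma'=\Theta(1)$ on the sufficient samples of class $j$. Hence
$$\dot a=\Theta(1/K).\tag{9}$$
Suppose instead that $-\nu\le a\le\beta/(2C)$ and $b=\max\{\nu,a\}$. Then all pre-activations on $\mathcal D_s$ are below $\beta$, and the error term in (6) changes $\sigma'$ by $\widetilde O(\delta b^{q-1})$. Since $\nu^{q-1}G_w(a/\nu)=\Theta(b^{q-1})$, formula (3) gives
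$$\dot a/\nu=(1\pm\widetilde O(\delta))\,G_w(a/\nu)/T_*.\tag{10}$$
By induction on $t$, up to time $\min\{t_j,t_+\}$ the coefficient $a$ increases and $b=\max\{\nu,a\}$. So (9) or (10) applies at each of these steps.

Consider the remaining escape time
$$R=\int_{a/\nu}^\infty\frac{dx}{G_w(x)}=\Theta\big((\nu/b)^{q-2}\big).$$
One step moves $a/\nu$ by $O(\eta/\nu)\le\delta$, and $G_w'=O(G_w)$. Thus (10) gives $\dot R=-(1\pm\widetilde O(\delta))/T_*$. Once $a\ge\beta/(2C)$, we have $R\lesssim1/Q$, and by (9) the time $t_j$ follows within $O(K)\lesssim T_*/Q$. Therefore
$$R(t)=\tau(w)-t/T_*\pm\widetilde O(\delta)\qquad\text{for }t\le\min\{t_j,t_+\}.$$

Let $\tau_{\min}$ be the least escape time in class $j$. Since $R\ge0$, every such $t$ satisfies $t/T_*\le\tau_{\min}+\widetilde O(\delta)$. By (4) this excludes $t=t_+$, so $t_j$ comes before $t_+$. It also shows that losing neurons have $R\ge s^{-0.6}/2$, which completes (b).

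The neuron that reaches $3\beta$ has $R\lesssim1/Q$. So $t_j/T_*\ge\tau_{\min}-\widetilde O(\delta)\ge t_-/T_*$, which completes (a).

At any time, (9) makes $\Gamma_j$ increase when it lies in $[2\beta,3\beta]$. Steps have size $o(\beta)$, so $\Gamma_j$ never returns below $2\beta$. The leading neuron then has $\sigma'=1$ on all sufficient samples of its class. This gives (8). ∎

**Claim A.8 (Growth).** *We have $KH/Z\lesssim1+(t-t_-)_+$. Moreover:*

- **(a)** *$F_j=O(\log K)$, and every neuron has $-2\le a\le O(\log K)$;*
- **(b)** *$Z\lesssim K$ whenever $t\lesssim K^2$;*
- **(c)** *$H^\theta\lesssim Ks^{-2.6}$ for $t\le t_+$.*

*Proof.* By (7), $\dot F_j\le O(m)E_j\le O(m)Ze^{-F_j}/K$. One step changes each $F_j$ by $o(1)$. So the class attaining $H$ after a step had $e^{F_j}\ge H/2$ before it, and the step multiplies $H$ by at most $1+O(m\eta)Z/(KH)$.

Both $Z$ and $H/Z$ increase with $H$. Hence the step increases $KH/Z$ by at most $O(m\eta)$. Since $H=O(1)$ up to time $t_-$, the first assertion follows.

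(a) Since $Z\le2KH^\theta$, we get $H^{1-\theta}\lesssim1+t$, which gives the upper bounds. If $a\le-1$, then by (6) the neuron is inactive on every sufficient sample with $z_j\ne0$. In that case $\dot a=0$, which gives the lower bound.

(b) Here $H\lesssim KZ$. Either $Z\le2K$, or $Z\le2sH^c\lesssim s(KZ)^c$. In the second case $Z^{1-c}\lesssim sK^c\le K^{1-c}$.

(c) By (b), $H\lesssim1+t_+-t_-\lesssim K^2s^{-3/2}$. Thus $H^\theta\lesssim K^{2c}s^{-3c/2}\le Ks^{-2.6}$. ∎

### A.5 Error Analysis

**Claim A.9 (Error for Insufficient Data).** *Every neuron has $\sum_{X\in\mathcal D_i}\lambda_X\lesssim b/s$. Also,*
$$\frac1n\sum_{X\in\mathcal D_i}\int_{t_+}^t\varepsilon_y(X)\le K.\tag{11}$$

*Proof.* Up to time $t_+$, the sum of the coefficients is at most $|\mathcal D_i|\,t_+/n\lesssim1/(Ks^2)\le\nu/s$.

Next we show that $\lambda_X\lesssim1/s$ at all times, for each $X\in\mathcal D_i$. By Fact A.6,
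$$\langle w,X\rangle=az_j\pm\lambda_X\|X\|^2\pm\widetilde O(\delta).$$
If $j\ne y$, the sign of $\lambda_X$ is negative. The coefficient grows only while the pre-activation is positive, so $\lambda_X\|X\|^2=O(\log K)$. The same formula gives $f_j(X)=O(\log K)$ for $j\ne y$.

If $j=y$ and $\lambda_X\|X\|^2$ reaches $\log^2K$, then $\varepsilon_y(X)=e^{-\Omega(\log^2K)}$ from then on. Further growth in polynomial time is negligible. Since $\|X\|^2\gtrsim s$, both cases give $\lambda_X\lesssim1/s$.

After $t_+$, the leading neuron of class $y$ has pre-activation at least $\Omega(\beta s^{-1/2})-\widetilde O(\delta)\gtrsim s^{-1/2}$ on $X$. Summing (1) over the $2m$ neurons of that class gives
$$\frac1n\int_{t_+}^t\varepsilon_y(X)\lesssim s^{(q-1)/2}\cdot\frac1s.$$
There are $\widetilde O(Q)$ such samples, so the total is $\widetilde O(Ks^{-1/2})$. This proves (11).

Finally, fix a neuron of class $j$. The $\widetilde O(1)$ samples in $\mathcal D_i$ with $j\in S(X)$ contribute $\widetilde O(1/s)$ to its coefficient sum. On the others, $\sigma'\lesssim\delta^3$ and $f_j=O(1)$, so $\ell_j=O(\varepsilon_y/K)$. By (11), they contribute $\widetilde O(\delta^3)$ after $t_+$. ∎

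**Claim A.10 (Total Error).** *We have $\int_{t_+}^t\sum_yE_y\lesssim K$. For $t\ge K^2$,*
$$\sum_yE_y\le\mathcal L\lesssim K/t.$$

*Proof.* Summing (8) over $j$ gives $\sum_j\dot\Gamma_j\ge(1-c)\sum_yE_y$. Since $\Gamma_j=O(\log K)$, the first assertion follows.

Every training sample has $f_y\ge0$ and $f_j=O(\log K)$ for $j\ne y$. So $\ell_y\ge K^{-O(1)}$, and hence $\varepsilon_y\le-\log\ell_y\le O(\log K)\,\varepsilon_y$. With (11), this gives $\int_{t_+}^t\mathcal L\lesssim K$.

The gradient of $\mathcal L$ is $\widetilde O(s)$-Lipschitz, because $\|X\|^2\lesssim s$, $\sigma'\le1$ and $\sigma'$ is $O(1/\beta)$-Lipschitz. Since $\eta\le1/K$, the loss is nonincreasing. Thus $\mathcal L(t)\lesssim K/(t-t_+)$, and $t_+=o(K^2)$. ∎

**Claim A.11 (Individual Error).** *For every class $y$,*
$$E_y\gtrsim\frac1K\min\{1,Ze^{-F_y}\}.\tag{12}$$
*Consequently, $\varepsilon_j(X)\lesssim\kappa_j(X)E_y$ for every $X\in\mathcal D_s$ and every $j$.*

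*Proof.* By Lemma A.4, modality $r^*$ wins $\gtrsim K$ classes. Let $H'$ be a median of $e^{F_k}$ over these classes, and put $Z'=K+s(H')^\theta$. We first prove (12) with $Z'$ in place of $Z$.

For a hard sample $X$ with label $y$, let $N(X)\le2s$ count the classes $k\ne y$ that are won by $r^*$ and satisfy $e^{F_k}\ge H'$ and $z^{r^*}_k\ge c_{r^*}-\iota$. By (6), (iii) and Claim A.8(a), each counted class has $f_k\ge\theta F_k-o(\log K)$. Likewise $f_y\le F_y+o(\log K)$. Hence
$$\varepsilon_y(X)\gtrsim\min\big\{1,\big(K+N(X)(H')^\theta\big)e^{-F_y}\big\}\ge\frac{N(X)}{2s}\min\{1,Z'e^{-F_y}\}.$$
By Fact A.1(e), the sum of $N(X)$ over these samples is $\gtrsim\pi n$. Therefore
$$E_y\gtrsim\frac1K\min\{1,Z'e^{-F_y}\}.$$

It remains to show that $Z\lesssim Z'$. For $t\le K^2$, this follows from Claim A.8(b). For $t>K^2$, sum the last bound over the $\gtrsim K$ classes with $e^{F_y}\le H'$. Claims A.10 and A.8 give
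$$\min\{1,Z'/H'\}\lesssim K/t\lesssim Z/H.$$
Since $K/t<1/K$, the minimum equals $Z'/H'$. Using $Z\le Z'(H/H')^\theta$, we obtain $(H/H')^{1-\theta}\lesssim1$. Thus $Z\lesssim Z'$, which proves (12).

The case $j=y$ of the second assertion follows from (7) and (12). For $j\ne y$, we claim that the softmax denominator is $\gtrsim\max\{Z,e^{F_y}\}$. It is at least $\max\{K,e^{f_y}\}$, which suffices if $e^{F_y}\ge Z$. Otherwise (12) gives $E_y\gtrsim1/K$. Claim A.10 then forces $t\lesssim K^2$, so $Z\lesssim K$ and the claim again holds. Now (7) and (12) yield
$$\ell_j(X)\lesssim\frac{1+H^\theta\,\mathbb I\{j\in S(X)\}}{Z}\,KE_y\lesssim\kappa_j(X)E_y.\qquad∎$$

### A.6 Proof for Induction Hypothesis A.5

We show that (i)–(iii) hold at time $\bar t$ with a factor $2$ to spare. This suffices, because $b$ is nondecreasing and one further step changes the three left sides by at most $\eta$, $\eta|\mathcal D_i|/n$ and $C\eta$. Each change is negligible compared with the corresponding right side.

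Claim A.9 gives (ii). Put $B=Qs^{-2.1}$, so that $1\le B\le Ks^{-3.1}$, whereas $\delta/(s\pi)=Ks^{-2.9}$. For (i) and (iii), it is enough to prove
$$n\lambda_X\lesssim Bb\,\kappa_j(X)\quad\text{on }\mathcal D_s,\qquad a\le O(s^{-1.2})\quad\text{for losing neurons}.$$
We bound the increments over three periods.

**Phase 1: $t<t_j$.** Here $\varepsilon_j(X)=O(\kappa_j(X)/K)$. By Claim A.7(b), $\sigma'\lesssim b^{q-1}\lesssim K\dot a$. Integrating gives $n\lambda_X\lesssim b\,\kappa_j(X)$. The same claim shows that a losing neuron has $b=O(\nu s^{0.3})=O(s^{-1.2})$.

**Phase 2, Stage 1: $t_j\le t<t_+$.** This period has length $\widetilde O(KQs^{-1/2})$. By (7) and Claim A.8(c), $\ell_j(X)\lesssim s^{-2.6}$ when $y\ne j$. Integrating (8) gives
$$\int E_j\lesssim1+KQs^{-1/2}\cdot\pi s^{-2.6}\lesssim B.$$
The increment of $n\lambda_X$ is therefore bounded as follows, up to factors $K^{o(1)}$. The first row uses Claim A.11.

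| Sample | $\varepsilon_j(X)$ | $\sigma'$ | Increment of $n\lambda_X$ |
|---|---|---|---|
| $y=j$ | $KE_j$ | $b$ | $KBb$ |
| $j\in S(X)\setminus\{y\}$ | $s^{-2.6}$ | $b$ | $KQs^{-3.1}b=Bb/\pi$ |
| $j\notin S(X)$ | $1/K$ | $\delta^2b$ | $Qs^{-2.3}b\le Bb$ |

Let $b_0$ be the scale of a losing neuron at time $t_j$. As long as $b\le2b_0$, its coefficient $a$ increases in total by at most
$$\widetilde O\Big(b_0^{q-1}\int E_j\Big)\lesssim b_0\cdot\frac{s^{0.6}}Q\cdot B=b_0s^{-1.5}.$$
Hence $b\le2b_0=O(s^{-1.2})$ throughout this period.

**Phase 2, Stage 2: $t\ge t_+$.** By Claim A.11 and Fact A.1(d), the subtracted term in (8) is $\widetilde O(\frac1K\sum_yE_y)$. Integrating (8) and using Claim A.10 gives
$$\int_{t_+}^tE_j\lesssim1\qquad\text{for every }j.$$
By Claim A.11 again, $n\lambda_X$ increases by $\widetilde O(\kappa_j(X))$, and now $b=1$. A losing neuron has $\sigma'\lesssim\delta^3$ on $\mathcal D_s$, by (iii) and (6). So its coefficient $a$ increases by $\widetilde O(\delta^3)=o(s^{-1.2})$.

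This closes the induction, and all the claims hold up to time $\eta T$. ∎

### A.7 Proof of the Main Theorem

Lemma A.4 contains the assertions of Theorem 5.1 about $p_1$, $p_2$ and the winners.

**Training error analysis.** Claim A.10 gives $\mathcal L\lesssim K/(\eta T)$. If $\eta T\ge nK^2$, this is less than $(\log2)/n$. A single misclassified sample would contribute at least $(\log2)/n$, so there is none.

**Test error analysis.** By Markov's inequality, w.h.p. over the training data and initialization, Fact A.1(a,b) holds for all but an $e^{-\Omega(\log^2K)}$ fraction of test samples. We discard the exceptions. We also discard the insufficient test samples, whose probability is at most $\mu_1+\mu_2=O(K^{-3})$. Fact A.6 applies to all remaining samples.

Suppose $\tau_1=\tau_2$. With probability $(1\pm o(1))p_{3-r}$, the test label $y$ is won by modality $3-r$. Then (iii) and the first formula in (6) give $f^r_y\lesssim\delta$.

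Modality $r$ wins $\gtrsim K$ classes, so w.h.p. the support of $z^r$ contains one of them, say $k$. The leading neuron of class $k$ has $a\ge2\beta$, so by (iii) it belongs to encoder $r$. Its pre-activation is $\Omega(\beta)$. Hence $f^r_k=\Omega(\beta)>f^r_y$, which proves part 2.

Suppose $\tau_r<\tau_{3-r}$. For every class $y$, (12) and Claim A.10 give
$$\min\{1,Ze^{-F_y}\}\lesssim KE_y\lesssim K^2/(\eta T)\le1/K.$$
Thus $e^{F_y}\gtrsim KZ\ge KH^\theta$. By (7), $f_y-f_j\ge(1-o(1))\log K$ for all $j\ne y$. All neurons of modality $3-r$ are losing, so removing that encoder changes each output by $O(1)$. Encoder $r$ therefore classifies every remaining test sample correctly, which proves part 3. ∎
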